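# How Many Block Lengths Does Wavelet Thresholding Need? Sharp Maxiset Bounds against Data-driven Partitions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how much is lost, in Gaussian white noise of level $\varepsilon$ and under the $L_2$-risk, by thresholding wavelet coefficients in non-overlapping blocks of equal length. The benchmark is the BlockShrink test applied on a penalized, data-driven partition of each scale, and we compute its maxiset at the rate $\varepsilon^{4s/(1+2s)}$. Let $L=\log\varepsilon^{-1}$. On this maxiset, rules that shrink each block as a whole and treat the blocks symmetrically must multiply $\varepsilon^2$ by a factor of order $L/\log L$. BlockShrink attains this bound. For arbitrary rules having the symmetries of a fixed number $d$ of dyadic block lengths, the best factor is of order $L^{1/(d+1)}$. For $d=1$ it is attained with blocks whose log-length is of order $\sqrt L$. The lower bounds hold even if an oracle selects the lengths. We also find the exact order when $d$ grows: of the order of $\log\log\varepsilon^{-1}$ dyadic lengths are necessary and sufficient to lose nothing.

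*Key words:* adaptive partitions, block thresholding, equivariance, lower bounds, maxiset approach, wavelet-based estimation

## 1. Introduction

Pooling neighbouring wavelet coefficients removes the logarithmic term that separable rules pay for adaptation over Besov balls (Hall *et al.*, 1999; Cai, 1999, 2008). The usual way to pool is to cut each scale into blocks of equal length, of order $L=\log\varepsilon^{-1}$ at noise level $\varepsilon$ (Cai, 2002). Cai & Zhou (2009) let the data choose this common length at each scale.

The maxiset of an estimator is the set of all functions that it estimates at a given rate. Autin (2008) and Chesneau (2008) used maxisets to show that block rules improve on hard thresholding. Autin *et al.* (2014) then fixed a dyadic block length of order $L$ and varied the $\ell_p$-score of the blocks together with the threshold. Among the estimators they compared, the best is BlockShrink, which has the $\ell_2$-score and a threshold of order $\varepsilon$. They observed that their function spaces do not change when blocks are moved or when coefficients are permuted inside a block. They closed by asking for a maxiset study of data-driven partitions, such as those of Evers & Heaton (2009) and Heaton (2009).

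In this paper, we show that these two invariances determine how far equal-length blocks can go. We apply the BlockShrink test on a partition selected by penalized least squares, and call $\mathcal G_s$ the maxiset of the resulting estimator. For a class of block rules, we then look for the smallest factor $\kappa$ such that one rule of the class estimates every function of $\mathcal G_s$ at the rate $(\kappa\varepsilon^2)^{2s/(1+2s)}$. The answers, up to constants, are as follows.

| Class of symmetric rules (definitions 2 and 3) | Best factor $\kappa$ |
|---|---|
| No blocks | $L$ |
| One arbitrary length, each block shrunk as a whole | $L/\log L$ |
| One dyadic length | $L^{1/2}$ |
| A fixed number $d$ of dyadic lengths | $L^{1/(d+1)}$ |
| Of the order of $\log L$ dyadic lengths | $1$ |

By this criterion, no change of score, threshold or length improves the order achieved by BlockShrink as long as each block is shrunk as a whole. A large gain is nevertheless possible with a single length, by taking much longer blocks and thresholding again inside them. To our knowledge, these sharp orders and the examples behind them are new.

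Several tools are borrowed. Our oracle inequality is of the type proved by Birgé & Massart (2001), and its maxiset converse follows the idea of Autin *et al.* (2010). Pricing a cell by the logarithm of its length comes from coding (Elias, 1975), and code lengths were used for structured sparsity by Huang *et al.* (2011). Two-stage selection in *given* groups was studied by Abramovich & Grinshtein (2013).

Section 2 fixes the model and Section 3 defines the estimators. The results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

## 2. Wavelet setting and model

We expand $f\in L_2([0,1])$ in a periodized orthonormal wavelet basis,
$$f=\alpha\phi+\sum_{j\ge0}\sum_{k\in I_j}\theta_{jk}\psi_{jk},\qquad I_j=\{0,\dots,2^j-1\}.$$
We observe $\hat\alpha=\alpha+\varepsilon\xi$ and $Y_{jk}=\theta_{jk}+\varepsilon\xi_{jk}$, where $\xi$ and the $\xi_{jk}$ are independent $\mathcal N(0,1)$ and $0<\varepsilon<e^{-1}$ is known. The estimators that we construct estimate $\alpha$ by $\hat\alpha$.

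We write $\theta_j,Y_j$ for the vectors at scale $j$. When the scale is clear, $\theta_S,Y_S$ are their restrictions to $S\subset I_j$. Throughout, $s>0$ is fixed and
$$\gamma=\frac{2s}{1+2s},\qquad L=\log\varepsilon^{-1},\qquad J_\varepsilon=\min\{j:2^j\ge\varepsilon^{-2}\}.$$
Note that $j<J_\varepsilon$ implies $j<3L$. The maxiset of $\tilde f$ at the rate $\rho_\varepsilon$ is
$$\mathrm{MS}(\tilde f,\rho_\varepsilon)=\Big\{f:\ \limsup_{\varepsilon\to0}\rho_\varepsilon^{-1}\,\mathbb E_f\|\tilde f-f\|_2^2<\infty\Big\}.$$
We fix a threshold constant $m\ge5$. The constants in $\lesssim$ and $\asymp$ depend only on $s$ and $m$.

## 3. Block thresholding estimators

An *$h$-block* is a dyadic interval $\{u2^h,\dots,(u+1)2^h-1\}\subset I_j$. Let $N_h(S)$ be the number of $h$-blocks that meet $S$.

A *complexity* $C$ assigns a value in $[0,\infty]$ to each $S\subset I_j$, and may depend on $j$ and $\varepsilon$. The associated *penalized rule* kills the scales $j\ge J_\varepsilon$. At each other scale, it keeps the coefficients in a set
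$$\hat S\in\arg\min_{S\subset I_j}\big\{\|Y_{S^c}\|^2+m^2\varepsilon^2C(S)\big\}.\tag{1}$$

Let $l=2^{j_o}$ be the smallest power of 2 exceeding $L$. The BlockShrink estimator $\tilde f^B$ keeps the scales $j<j_o$. For $j_o\le j<J_\varepsilon$, it keeps the $j_o$-blocks $I$ such that
$$\|Y_I\|^2>m^2\varepsilon^2|I|.\tag{2}$$
This is the estimator of Autin *et al.* (2014), except that they stop a bounded number of scales earlier. It is the penalized rule for the complexity $C^B$ equal to $|S|$ on unions of $j_o$-blocks (on $I_j$ alone if $j<j_o$), and to $\infty$ elsewhere.

### 3.1. Data-driven partitions

**Definition 1.** At each scale $j<J_\varepsilon$, choose a partition $\mathcal P$ of $I_j$ into intervals that minimizes
$$\sum_{I\in\mathcal P}\Big[\min\big(\|Y_I\|^2,\,m^2\varepsilon^2|I|\big)+m^2\varepsilon^2\log(2|I|)\Big],$$
and keep the cells satisfying (2). This defines $\tilde f^P$. Replacing $\log(2|I|)$ by the flat price $L$ defines $\tilde f^F$.

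The partition can be computed by dynamic programming (Jackson *et al.*, 2005). These two estimators are the penalized rules for
$$C^P(S)=|S|+\min_{\mathcal P}\sum_{I\in\mathcal P}\log(2|I|),\qquad C^F(S)=|S|+L\min_{\mathcal P}\#\mathcal P,$$
where the minima run over the partitions for which $S$ is a union of cells.

### 3.2. Equal-length blocks

An estimator $\delta$ of $\theta_j$ may depend on $\varepsilon$ and on all the data. We say that it *commutes* with a permutation $g$ of $I_j$ if applying $g$ to $Y_j$, with the other data unchanged, almost surely has the effect of applying $g$ to $\delta$.

**Definition 2.** An estimator belongs to the *whole-block class* $\mathrm{WB}$ if, at each scale, it selects by any data-driven method one of a family of candidates $\delta_b$, $1\le b\le2^j$, of the following kind. When $I_j$ is cut into consecutive blocks of length $b$, the last one possibly incomplete:

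(i) on each block, $\delta_b$ is a data-dependent scalar multiple of $Y_j$;

(ii) $\delta_b$ commutes with every permutation that exchanges complete blocks by translation.

For $H\subset\{1,\dots,j-1\}$, let $G_H$ be the group of permutations of $I_j$ that map $h$-blocks onto $h$-blocks for every $h\in H$.

**Definition 3.** Let $d=d_\varepsilon\ge0$ be an integer. An estimator belongs to $\mathrm{HB}^{(d)}$ if, at each scale, it selects by any data-driven method one of a family of candidates $\delta_H$, $|H|\le d$, where $\delta_H$ commutes with all of $G_H$.

**Example 1.** The horizontal block thresholding family of Autin *et al.* (2014) lies in $\mathrm{WB}\cap\mathrm{HB}^{(1)}$, for all scores and thresholds. Block James–Stein (Cai, 1999) and SureBlock (Cai & Zhou, 2009), with blocks cut as in definition 2, lie in $\mathrm{WB}$.

**Example 2.** Scale-by-scale false discovery rate thresholding lies in $\mathrm{HB}^{(0)}$. Run separately in dyadic blocks of one length, it lies in $\mathrm{HB}^{(1)}$. Now take $d$ block thresholding rules with prescribed dyadic lengths, and keep a coefficient when one of them does, in the manner of Autin *et al.* (2012). The result lies in $\mathrm{HB}^{(d)}$.

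**Definition 4.** For $H=\{h_1<\dots<h_r\}$, put $h_0=0$, $h_{r+1}=j$ and
$$C_H(S)=\sum_{i=0}^r(h_{i+1}-h_i+1)N_{h_i}(S).$$
The estimator $\tilde f^{(d)}$ is the penalized rule for $C^{(d)}=\min_{|H|\le d}C_H$.

The complexity $C_H$ is $G_H$-invariant, and the minimizer in (1) is almost surely unique. Hence $\tilde f^{(d)}\in\mathrm{HB}^{(d)}$.

For $H=\{h\}$, the candidate is explicit. With $\tau^2=m^2\varepsilon^2(h+1)$, it keeps $Y_{jk}$ if and only if
$$|Y_{jk}|>\tau\quad\text{and}\quad\sum_{k'\in I}(Y_{jk'}^2-\tau^2)_+>m^2\varepsilon^2(j-h+1),\tag{3}$$
where $I$ is the $h$-block containing $k$. None of the estimators constructed here uses $s$.

## 4. Main results

For a complexity $C$, put
$$K_C(f,\varepsilon)=\sum_{j<J_\varepsilon}\min_{S\subset I_j}\big\{\|\theta_{S^c}\|^2+\varepsilon^2C(S)\big\}+\sum_{j\ge J_\varepsilon}\|\theta_j\|^2.$$
We write $K_P,K_F,K_B$ when $C=C^P,C^F,C^B$.

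**Definition 5.** The space $\mathcal G_s$ consists of the functions $f$ such that $K_P(f,\varepsilon)=O(\varepsilon^{2\gamma})$ as $\varepsilon\to0$.

**Theorem 1 (Maxisets of data-driven partitions).** *For any $s>0$ and $m\ge5$,*
$$\mathrm{MS}(\tilde f^B,\varepsilon^{2\gamma})=\mathrm{MS}(\tilde f^F,\varepsilon^{2\gamma})\subsetneq\mathrm{MS}(\tilde f^P,\varepsilon^{2\gamma})=\mathcal G_s.$$

Thus a data-driven partition brings no gain at this rate when every cell costs $L$. The gain comes from making short cells cheap.

*Remark 1.* We keep $m$ fixed, whereas Autin *et al.* (2014) ask for uniformity over $m\ge m'$. For BlockShrink at the rate $\varepsilon^{2\gamma}$, that uniformity reduces their space to the Besov space $\mathcal B^s_{2,\infty}=\{f:\sup_j2^{2js}\|\theta_j\|^2<\infty\}$.

Indeed, their definition 3 requires the blocks with $\ell_2$-mean at most $m\varepsilon$ to have total energy $O((m\varepsilon)^{2\gamma})$, uniformly in $m\ge m'$ and $\varepsilon$. Take $j\ge2$ and $\varepsilon=\exp(-2^{j-1})$, so that scale $j$ is a single block, with $\ell_2$-mean $\mu=2^{-j/2}\|\theta_j\|$. Either $\mu<m'\varepsilon$, or the choice $m=\mu/\varepsilon$ gives $2^j\mu^2=O(\mu^{2\gamma})$. In both cases $\|\theta_j\|^2=O(2^{-2js})$. The inclusion in their proposition 2 is therefore an equality in this case.

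### 4.1. Sharp bounds for equal-length blocks

**Theorem 2 (Whole blocks).** *Let $\rho_\varepsilon=(\varepsilon^2L/\log L)^\gamma$.*

*(i) $\mathcal G_s\subset\mathrm{MS}(\tilde f^B,\rho_\varepsilon)$.*

*(ii) There are $f\in\mathcal G_s$ and $c>0$ such that, for all small $\varepsilon$,*
$$\inf_{\tilde f\in\mathrm{WB}}\mathbb E_f\|\tilde f-f\|_2^2\ge c\,\rho_\varepsilon.$$

For the classes $\mathrm{HB}^{(d)}$, define
$$Q=L^{1/(d+1)},\qquad \lambda=\min(d+1,\,1+\log Q),\qquad\kappa(d,L)=Q/\lambda.\tag{4}$$
Note that $1\le\kappa(d,L)\le L$.

**Theorem 3 ($d$ block lengths).** *Let $d=d_\varepsilon\ge0$ be arbitrary integers, and let $\rho_\varepsilon=(\varepsilon^2\kappa(d_\varepsilon,L))^\gamma$.*

*(i) $\mathcal G_s\subset\mathrm{MS}(\tilde f^{(d)},\rho_\varepsilon)$.*

*(ii) For every sequence of noise levels tending to 0, there are $f\in\mathcal G_s$, $c>0$ and a subsequence along which*
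$$\inf_{\tilde f\in\mathrm{HB}^{(d)}}\mathbb E_f\|\tilde f-f\|_2^2\ge c\,\rho_\varepsilon.$$
*If $d$ is constant, $f$ can be chosen so that this holds for all small $\varepsilon$.*

In both lower bounds, the function is chosen before the estimator. The bounds therefore hold for estimators designed with full knowledge of $f$, including those that pick the candidate of smallest actual loss at each scale.

**Corollary 1.** *For fixed $d$, the fastest rate at which a member of $\mathrm{HB}^{(d)}$ can estimate every function of $\mathcal G_s$ is*
$$\big(\varepsilon^2(\log\varepsilon^{-1})^{1/(d+1)}\big)^{2s/(1+2s)}.$$
*It is attained with non-random block lengths whose logarithms are of order $L^{i/(d+1)}$, $1\le i\le d$.*

In particular, the simple rule (3), with $h$ of order $\sqrt L$, is faster on $\mathcal G_s$ in the worst case than every member of $\mathrm{WB}$.

**Corollary 2.** *Some $\tilde f\in\mathrm{HB}^{(d)}$ satisfies $\mathcal G_s\subset\mathrm{MS}(\tilde f,\varepsilon^{2\gamma})$ if and only if*
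$$\liminf_{\varepsilon\to0}\frac{d_\varepsilon}{\log\log\varepsilon^{-1}}>0.$$

*Remark 2.* These gains need not cost any part of the maxiset of BlockShrink. For $d\ge1$, consider the penalized rule for $\min(C^{(d)},C^B)$. It belongs to $\mathrm{HB}^{(d)}$, since $C^B$ can be merged into the candidate $H=\{j_o\}$, or $H=\emptyset$ if $j\le j_o$. By lemma 1 below, it satisfies theorem 3(i), and its maxiset at the rate $\varepsilon^{2\gamma}$ contains that of $\tilde f^B$.

## 5. Summary of results and conclusion

Measured against data-driven partitions, BlockShrink has the best worst-case order among symmetric whole-block rules. Rules that also look inside the blocks do better, and each additional dyadic length improves the exponent of the logarithm. No bounded number of lengths closes the gap. The obstruction is a Cantor-like pattern of coefficients, clustered at more scales than the rule has lengths.

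The results concern the global $L_2$-risk, up to constants. The lower bounds do not cover overlapping windows or rules that use parent–child relations, because these lack the required symmetries. Our benchmark is a penalized least squares form of adaptive partitioning. The empirical Bayes algorithms of Evers & Heaton (2009) and Heaton (2009) themselves remain to be analysed.

## Appendix: Proofs

### A.1. Penalized rules

Call a complexity *admissible* if it is not identically infinite and, for $j<J_\varepsilon$,
$$C(S)\ge|S|\quad\text{for all }S,\qquad \Sigma(C):=\sum_{S\subset I_j}e^{-2C(S)}\le\varepsilon^{-3}.$$
Summing over partitions whose cells are labelled as kept or killed gives
$$\Sigma(C^P)\le\sum_{q\ge1}\Big(2\sum_{\ell\ge1}(2\ell)^{-2}\Big)^q<5,\qquad\Sigma(C^F)\le2\varepsilon^2(1+2\varepsilon^2)^{2^j-1}\le2.$$
Also $\Sigma(C^B)\le(1+e^{-2l})^{2^j}\le e$.

For $C_H$, put $\Delta_i=h_{i+1}-h_i$. Let $z_i$ be the sum of $\exp(-2\sum_{i'<i}(\Delta_{i'}+1)N_{h_{i'}}(S))$ over the non-empty subsets $S$ of one $h_i$-block. Then $z_0=1$ and, by induction,
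$$z_{i+1}=\big(1+z_ie^{-2(\Delta_i+1)}\big)^{2^{\Delta_i}}-1\le\exp(e^{-2})-1\le1.$$
Hence $\Sigma(C_H)\le2$ and $\Sigma(C^{(d)})\le\max(2,2^j)\le\varepsilon^{-2}$. All these complexities are admissible, and so is $\min(C^{(d)},C^B)$.

**Lemma 1.** *The penalized rule $\tilde f$ of an admissible complexity $C$, with kept sets $\hat S_j$, satisfies*
$$\mathbb E\|\tilde f-f\|_2^2+\varepsilon^2\sum_{j<J_\varepsilon}\mathbb E\,C(\hat S_j)\lesssim K_C(f,\varepsilon)+\varepsilon^2L^2.$$

*Proof.* Fix a scale, and divide $Y$ and $\theta$ by $\varepsilon$. Let $Z=\max_T\{\|\xi_T\|^2-12C(T)\}$. Then
$$\mathbb Ee^{Z/4}\le\sum_T2^{|T|/2}e^{-3C(T)}\le\Sigma(C),$$
so $\mathbb EZ\le12L$ by Jensen's inequality. For any fixed $S$, (1) gives
$$\|Y_{S\setminus\hat S}\|^2+m^2C(\hat S)\le\|Y_{\hat S\setminus S}\|^2+m^2C(S).$$
Use $\theta^2/2-\xi^2\le(\theta+\xi)^2\le2\theta^2+2\xi^2$ and $\|\xi_{\hat S}\|^2\le12C(\hat S)+Z$ to obtain
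$$\tfrac12\|\theta_{S\setminus\hat S}\|^2+(m^2-24)C(\hat S)\le2\|\theta_{S^c}\|^2+m^2C(S)+\|\xi_S\|^2+2Z.$$
The loss at this scale is at most $\|\theta_{S^c}\|^2+\|\theta_{S\setminus\hat S}\|^2+12C(\hat S)+Z$. Take expectations, using $\mathbb E\|\xi_S\|^2\le C(S)$. Then minimize over $S$ and sum over the scales. ∎

*Proof of theorem 1.* Let $\bar S$ be the union of the $j_o$-blocks that meet $S$, with $\bar S=I_j$ if $j<j_o$. Since $L<l\le2L$,
$$C^B(\bar S)\le4C^F(S),\qquad C^F\le3C^B+L,\qquad C^P\le3C^F.\tag{5}$$
Hence $K_B\le4K_F$, $K_F\lesssim K_B+\varepsilon^2L^2$ and $K_P\le3K_F$.

Let $(\tilde f,C)$ be any of the pairs $(\tilde f^P,C^P)$, $(\tilde f^F,C^F)$ and $(\tilde f^B,C^F)$. The inequality of lemma 1 holds for each pair, by (5) for the last one. So $K_C=O(\varepsilon^{2\gamma})$ implies $f\in\mathrm{MS}(\tilde f,\varepsilon^{2\gamma})$.

Conversely, suppose that the risk is at most $M\varepsilon^{2\gamma}$ for $\varepsilon\le\varepsilon_0$. Let $D\ge1/\varepsilon_0$ and $\varepsilon\le1/D$. Passing from $\varepsilon$ to $\varepsilon/D$ at most doubles $L$ and $C$. In $K_C(f,\varepsilon/D)$, use the sets $\hat S_j$ selected at noise level $\varepsilon$ for $j<J_\varepsilon$, and the empty set at the other scales. Taking expectations gives
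$$K_C(f,\varepsilon/D)\le M\varepsilon^{2\gamma}+c_1D^{-2}\big(K_C(f,\varepsilon)+\varepsilon^2L^2\big),$$
where $c_1$ does not depend on $D$.

Since $\gamma<1$, we may fix $D$ with $c_1D^{2\gamma-2}\le1/2$. Then $u(\varepsilon)=\varepsilon^{-2\gamma}K_C(f,\varepsilon)$ satisfies $u(\varepsilon/D)\le u(\varepsilon)/2+O(1)$. As $u$ is bounded on $[D^{-2},D^{-1}]$, it is bounded on $(0,D^{-1}]$.

The maxiset of each pair is thus $\{f:K_C=O(\varepsilon^{2\gamma})\}$. This gives both equalities and the inclusion. Strictness follows from theorem 2(ii). ∎

### A.2. Upper bounds

Let $T(S)=\sum_{h=0}^jN_h(S)$. Part (a) below is a form of the comparison between gap and trie measures in data compression (Gupta *et al.*, 2007). Part (c) uses a shifted geometric grid, a device familiar from online algorithms (Chrobak & Kenyon-Mathieu, 2006).

**Lemma 2.** *For $j<J_\varepsilon$ and $S\subset I_j$:*

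*(a) $T(S)\le6C^P(S)$;*

*(b) $C^B(\bar S)\le2(L/\log L)\,T(S)+L$;*

*(c) $C^{(d)}(S)\le64\,\kappa(d,L)\,T(S)$.*

*Proof.* (a) Let $S\neq\emptyset$, and let $g_i$ be the differences between its consecutive points. An $h$-block meeting $S$ lies within distance $2^h-1$ of $S$. Counting such points gives
$$N_h(S)\le2+\sum_i\min(2^{-h}g_i,2).$$
Summing over $h$,
$$T(S)\le2(j+1)+\sum_i(2\log_2g_i+4).$$
Let $S$ be a union of cells of $\mathcal P$. Each $g_i$ is one plus the total length of the cells lying in that gap, so it is at most the product of $2|I|$ over these cells. Likewise, $2^{j+1}=\sum_I2|I|\le\prod_I2|I|$. Hence $T(S)\le4|S|+4\sum_I\log_2(2|I|)$, which proves (a).

(b) For $j<j_o$, the left side is $2^j\le L$. For $j\ge j_o$, it is $lN_{j_o}(S)\le lT(S)/(j_o+1)$, because $N_h$ is non-increasing in $h$.

(c) Put $x_t=2^tN_{2^t-1}(S)$ if $2^t-1\le j$, and $x_t=0$ otherwise. By monotonicity of $N_h$, $\sum_{t\ge0}x_t\le2T(S)$. Let $\sigma=\lceil\log_2Q\rceil+3$ and $U=\min(d+1,\sigma)\ge\lambda$. For integers $0\le u<U$, set
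$$H_u=\{2^{i\sigma-u}-1:1\le i\le d\}\cap\{1,\dots,j-1\}.$$
We have $2^{(d+1)\sigma-u}\ge8L\ge j+1$. So, in the notation of definition 4, $h_{i+1}+1\le2^{(i+1)\sigma-u}$ for every term of $C_{H_u}$. Therefore
$$C_{H_u}(S)\le2^{\sigma-u}x_0+2^\sigma\sum_{i=1}^dx_{i\sigma-u}.\tag{6}$$
The indices $i\sigma-u$ are positive and distinct as $(i,u)$ varies. The average of (6) over $u$ is thus at most $2^\sigma\cdot4T(S)/U$. Since $2^\sigma\le16Q$, this proves (c). ∎

*Proof of theorems 2(i) and 3(i).* Take $(C,\kappa)=(C^B,L/\log L)$ or $(C^{(d)},\kappa(d,L))$. Let $\eta=\varepsilon\sqrt\kappa$, so that $\eta\ge\varepsilon$ and $\eta\to0$. Let $S_j$ attain the minima in $K_P(f,\eta)$ for $j<J_\eta$, and let $S_j=\emptyset$ otherwise. Use these sets in $K_C(f,\varepsilon)$, replacing $S_j$ by $\bar S_j$ when $C=C^B$. Since $C^P$ does not depend on the noise level, lemma 2 gives
$$K_C(f,\varepsilon)\lesssim K_P(f,\eta)+\varepsilon^2L^2.$$
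For $f\in\mathcal G_s$, the right side is $O(\eta^{2\gamma})$. Lemma 1 concludes the proof. ∎

### A.3. Lower bounds

The first lemma is a $\chi^2$ form of Fano's argument (see Chen *et al.*, 2016). Symmetry turns it into a bound at a single parameter.

**Lemma 3.** *Let $\theta_j=A\mathbf 1_S$ with $|S|=n$. Let $g$ be a random permutation of $I_j$, and let $\delta$ commute with every value of $g$. Suppose that $\mathbb P(|gS\cap g'S|>n/2)\le p$ for every fixed value $g'$ of $g$. Then*
$$\mathbb P_f\big(\|\delta-\theta_j\|^2<A^2n/4\big)\le\big(p\,e^{A^2n/\varepsilon^2}\big)^{1/2}.$$

*Proof.* Let $\mathbb P_0$ be the law of the data when $\theta_j$ is replaced by 0. Put $E_g=\{\|\delta-A\mathbf 1_{gS}\|^2<A^2n/4\}$. Invariance of $\mathbb P_0$ and commutation give $\mathbb P_0(E_g)=\mathbb P_0(E_{\rm id})$.

If $E_g$ and $E_{g'}$ intersect, the triangle inequality gives $|gS\cap g'S|>n/2$. So any fixed data point lies in $E_g$ with probability at most $p$ over $g$. By Fubini's theorem, $\mathbb P_0(E_{\rm id})\le p$. Now apply the Cauchy–Schwarz inequality, with $\mathbb E_0(d\mathbb P_f/d\mathbb P_0)^2=e^{A^2n/\varepsilon^2}$. ∎

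To bound $p$, we use the following consequence of the union bound. If $V_1,\dots,V_n$ are independent and uniform on $U$ values, and $v_1,\dots,v_n$ are fixed, then
$$\mathbb P\big(\#\{i:V_i=v_i\}>n/2\big)\le2^nU^{-n/2}.\tag{7}$$

**Lemma 4.** *Consider $\mathrm{WB}$ with $\kappa=L/\log L$, or $\mathrm{HB}^{(d)}$ for an integer $d\ge0$ with $\kappa=\kappa(d,L)$. Let $\varepsilon$ be below a constant depending only on $s$, and put $\eta=\varepsilon\sqrt\kappa$ and $j=J_\eta-1$. There are $S\subset I_j$ and $A>0$ such that*
$$A^2|S|\asymp\eta^{2\gamma},\qquad C^P(S)\lesssim\eta^{2\gamma-2},\tag{8}$$
*and the following holds. If $\theta_j=A\mathbf 1_S$ and the noise level lies in $[\varepsilon,2\varepsilon]$, then every estimator of the class has loss $\gtrsim\eta^{2\gamma}$ at scale $j$, with probability at least $1/2$.*

*Proof.* We have $\eta^{-2}/2\le2^j<\eta^{-2}$ and $\varepsilon^2\le\eta^2\le L\varepsilon^2$. The bound of lemma 3 only improves when the noise level increases. We always bound $C^P(S)$ by using the partition made of the points of $S$ and the intervals left between and around them. The last cell costs $O(L)$, which is negligible in (8).

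**Case 1: the class $\mathrm{WB}$.** Take
$$w=\lceil L\rceil,\quad n=\lfloor\eta^{2\gamma-2}/\log L\rfloor,\quad S=\{w,2w,\dots,nw\},\quad A^2=\gamma L\varepsilon^2/4.$$
For small $\varepsilon$, $U:=\lfloor2^j/(2nw)\rfloor\ge4\varepsilon^{-\gamma}$, so $S\subset I_j$. As $C^P(S)\lesssim n\log L$, (8) holds.

Suppose first that $b\le w$. Each block contains at most one point of $S$. These points lie in the first $\beta=\lceil(nw+1)/b\rceil$ blocks, and $\beta b\le2nw$. Exchange each occupied block, of index $x$, with the block of index $x+\beta V_x$, where the $V_x$ are independent and uniform on $\{0,\dots,U-1\}$. These exchanges are disjoint and involve only complete blocks.

A moved point determines its origin by reduction modulo $\beta b$. Hence $|gS\cap g'S|$ is the number of variables $V_x$ on which $g$ and $g'$ agree. By (7), lemma 3 applies with $p=e^{-\gamma Ln/2}$. So, outside an event of probability at most $we^{-\gamma Ln/8}$, all candidates with $b\le w$ have loss at least $A^2n/4$.

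Now let $b>w$ and $r=\lfloor(w-1)/2\rfloor$. Call $k\in S$ *typical* if $|Y_{jk}|\le2A$ and the sum of the $\xi_{jk'}^2$ is at least $r/2$ on each of the sets $k+\{1,\dots,r\}$ and $k-\{1,\dots,r\}$. Each $k$ is typical with probability tending to 1. By Markov's inequality, at least $n/2$ points are typical with probability tending to 1.

The block of a typical $k$ contains one of these two sets. Let $c$ be the multiplier of that block.

- If $|c|\le1/4$, the loss at $k$ is at least $A^2/4$.
- If $|c|>1/4$, the loss on that set is at least $\varepsilon^2r/32$.

The neighbourhoods $\{k-r,\dots,k+r\}$ are disjoint. So all candidates with $b>w$ simultaneously have loss $\gtrsim nL\varepsilon^2\asymp\eta^{2\gamma}$.

**Case 2: the class $\mathrm{HB}^{(d)}$ with $Q\ge16e/\gamma$.**

*Parameters.* With $\lambda$ as in (4), let $t=\lceil(d+1)/\lambda\rceil$ and $q=d+t$. Then
$$\frac1{2\lambda}\le\frac t{q+1}\le\frac2\lambda.$$
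Either $t=1$ or $(t-1)/q\le1/(1+\log Q)$. Hence $L^{1/q}=Q^{1-(t-1)/q}$ lies in $[Q/e,Q]$. Let $R$ be the largest power of 2 not exceeding $\gamma L^{1/q}$. Then
$$R\ge8,\qquad R^q\le\gamma L,\qquad \frac{tR}{q+1}\asymp\kappa.\tag{9}$$

*The pattern.* Put $a_i=R^i$ for $0\le i\le q$, and $M=\lfloor\eta^{2\gamma-2}/((q+1)R^q)\rfloor$. Define
$$S=\Big\{\sum_{i=0}^qu_i2^{a_i}:\ 0\le u_i<R\ \text{ for } i<q,\ \ 0\le u_q<M\Big\},\qquad A^2=\frac{tR\varepsilon^2}{24}.$$
Since $R/2-1\ge\log_2R$, for $i<q$ we have
$$U_i:=2^{a_{i+1}-a_i}/R\ge2^{a_{i+1}/2}.\tag{10}$$
In particular, the digits $u_i$ occupy disjoint ranges of binary positions.

For small $\varepsilon$, uniformly in $d$, we have $M2^{a_q}\le\eta^{2\gamma-2}\varepsilon^{-\gamma}\le2^j$, so $S\subset I_j$. Moreover,
$$n=|S|=MR^q\asymp\eta^{2\gamma-2}/(q+1),\qquad n\ge\varepsilon^{\gamma-1}.$$
By (9), $A^2n\asymp\eta^{2\gamma}$. There are at most $n/R^i$ pairs of consecutive points of $S$ whose highest differing digit is $u_i$, and their distance is at most $2^{a_i}$. Thus
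$$C^P(S)\lesssim n+\sum_{i=0}^q\frac n{R^i}\,a_i+L\lesssim(q+1)n,$$
which proves (8).

*The random permutation.* Fix $H$ with $|H|\le d$. Call $i\in\{0,\dots,q-1\}$ *free* if no element of $H$ lies strictly between $a_i$ and $a_{i+1}$. At least $q-d=t$ indices are free.

Let $i$ be free. Exactly $n/R^i$ of the $a_i$-blocks meet $S$, each in $R^i$ points. For each of them, draw an independent $V$ uniform on $\{0,\dots,U_i-1\}$. Exchange the block, by translation, with the one in which the digit $u_i$ is replaced by $u_i+RV$. These exchanges are disjoint and define a permutation $g_i$.

The permutation $g_i$ maps $h$-blocks onto $h$-blocks for $h\le a_i$, and fixes each $h$-block as a set for $h\ge a_{i+1}$. As $i$ is free, $g_i\in G_H$. Let $g\in G_H$ be the composition of the $g_i$, applied in increasing order of $i$.

*The overlap.* Under $g$, each free digit $u_i$ of a point $k\in S$ becomes $u_i+RV$, where $V$ is attached to the original $a_i$-block of $k$. Reducing these digits modulo $R$ recovers $k$. So $|gS\cap g'S|$ counts the points of $S$ all of whose variables agree in $g$ and $g'$.

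If this count exceeds $n/2$, then for every free $i$ more than half of the $n/R^i$ variables agree. By independence, (7) and (10), this has probability at most
$$\prod_{i\text{ free}}2^{\,n/R^i-nR/4}\le2^{-tRn/8}\le e^{-tRn/12}.$$
Since $A^2n/\varepsilon^2=tRn/24$, lemma 3 shows that $\delta_H$ has loss below $A^2n/4$ with probability at most $e^{-tRn/48}\le e^{-n/6}$. There are at most $\varepsilon^{-2}$ sets $H$, and $\varepsilon^{-2}e^{-n/6}\to0$. A union bound completes this case.

**Case 3: the class $\mathrm{HB}^{(d)}$ with $Q<16e/\gamma$.** Here $\eta\asymp\varepsilon$. Take $n=\lfloor\eta^{2\gamma-2}\rfloor$, $S=\{16u:0\le u<n\}$ and $A=\varepsilon/2$, so that (8) holds. In each occupied block of length 16, flip each of the last four binary digits independently with probability $1/2$, using the same flips for the whole block. This preserves all dyadic partitions, so it belongs to every $G_H$. By (7), we may take $p=2^{-n}$. Lemma 3 again gives a probability of at most $e^{-n/6}$, and we conclude as in case 2. ∎

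*Proof of theorems 2(ii) and 3(ii).* Choose small noise levels $\varepsilon_\nu$ such that the corresponding $\eta_\nu$ satisfy $\eta_{\nu+1}\le2\eta_\nu/3$. Since $\eta\to0$, every sequence tending to 0 has such a subsequence. For $\mathrm{WB}$ and for constant $d$, we take $\varepsilon_\nu=2^{-\nu}$ with $\nu$ large, because then $\eta_{\nu+1}/\eta_\nu\to1/2$.

The scales $j_\nu=J_{\eta_\nu}-1$ are distinct. Let $\theta_{j_\nu}=A_\nu\mathbf 1_{S_\nu}$ be given by lemma 4, and set all other coefficients to 0. By (8), this defines $f\in L_2$.

To bound $K_P(f,\varepsilon)$, use $S_\nu$ at the scales where $\eta_\nu\ge\varepsilon$, and the empty set elsewhere. Then
$$K_P(f,\varepsilon)\lesssim\varepsilon^2\sum_{\eta_\nu\ge\varepsilon}\eta_\nu^{2\gamma-2}+\sum_{\eta_\nu<\varepsilon}\eta_\nu^{2\gamma}+\varepsilon^2L^2\lesssim\varepsilon^{2\gamma},$$
so $f\in\mathcal G_s$.

By lemma 4, every estimator of the class has risk $\gtrsim\eta_\nu^{2\gamma}=\rho_{\varepsilon_\nu}$ at noise level $\varepsilon_\nu$. For $\mathrm{WB}$ and for constant $d$, this bound holds throughout $[\varepsilon_\nu,2\varepsilon_\nu]$, where $\rho_\varepsilon$ is of the order of $\rho_{\varepsilon_\nu}$. These intervals cover all small $\varepsilon$. ∎

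*Proof of corollaries 1 and 2.* For fixed $d$ and small $\varepsilon$, $\kappa(d,L)=L^{1/(d+1)}/(d+1)$, so theorem 3 gives the rate. Inequality (6) with $u=0$ gives $C_{H_0}(S)\le32Q\,T(S)$. The proof of the upper bound therefore applies to the non-random set $H_0$, whose $i$th element is of order $Q^i$. This proves corollary 1.

By theorem 3, the inclusion in corollary 2 can be achieved if and only if $\kappa(d_\varepsilon,L)$ stays bounded as $\varepsilon\to0$. Since $Q/(1+\log Q)\le\kappa\le Q$, this happens if and only if $\log Q=\log L/(d_\varepsilon+1)$ stays bounded. ∎

## References

Abramovich, F. & Grinshtein, V. (2013). Estimation of a sparse group of sparse vectors. *Biometrika* **100**, 355–370.

Autin, F. (2008). Maxisets for μ-thresholding rules. *Test* **17**, 332–349.

Autin, F., Freyermuth, J.-M. & von Sachs, R. (2012). Combining thresholding rules: a new way to improve the performance of wavelet estimators. *J. Nonparam. Statist.* **24**, 905–922.

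Autin, F., Freyermuth, J.-M. & von Sachs, R. (2014). Block-threshold-adapted estimators via a maxiset approach. *Scand. J. Statist.* **41**, 240–258.

Autin, F., Le Pennec, E., Loubes, J.-M. & Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.* **31**, 195–229.

Birgé, L. & Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898–924.

Cai, T. (2002). On block thresholding in wavelet regression: adaptivity, block size, and threshold level. *Statist. Sinica* **12**, 1241–1273.

Cai, T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multiv. Anal.* **99**, 421–436.

Cai, T. & Zhou, H. (2009). A data-driven block thresholding approach to wavelet estimation. *Ann. Statist.* **37**, 569–595.

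Chen, X., Guntuboyina, A. & Zhang, Y. (2016). On Bayes risk lower bounds. *J. Mach. Learn. Res.* **17**.

Chesneau, C. (2008). On the maxiset comparison between hard and block thresholding methods. *Statist. Probab. Lett.* **78**, 675–681.

Chrobak, M. & Kenyon-Mathieu, C. (2006). Competitiveness via doubling. *SIGACT News* **37**(4), 115–126.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory* **21**, 194–203.

Evers, L. & Heaton, T. (2009). Locally adaptive tree-based thresholding. *J. Comput. Graph. Statist.* **18**, 961–977.

Gupta, A., Hon, W.-K., Shah, R. & Vitter, J. S. (2007). Compressed data structures: dictionaries and data-aware measures. *Theoret. Comput. Sci.* **387**, 313–331.

Hall, P., Kerkyacharian, G. & Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9**, 33–49.

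Heaton, T. (2009). Adaptive thresholding of sequences with locally variable strength. *Statist. Comput.* **19**, 57–71.

Huang, J., Zhang, T. & Metaxas, D. (2011). Learning with structured sparsity. *J. Mach. Learn. Res.* **12**, 3371–3412.

Jackson, B., Scargle, J. D. *et al.* (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.* **12**, 105–108.
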